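# The Worst-Case Long-Run Performance of the Generalized Gittins Index Heuristic Under State-Dependent Resource Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glazebrook and Minty generalized the Gittins index to bandits that share a divisible resource. They proved their greedy index heuristic asymptotically optimal in a class of models with constant consumption and no switching penalties. We remove each of these two restrictions in turn, for finite-state bandits and in the limit as the discount factor tends to one. Let $\delta<1$ be the largest fraction of the free resource that one activation can need.

Suppose first that consumption depends on the state, switching is free, and passive bandits neither earn nor consume. Then the heuristic earns at least $(1-\delta)/(2-\delta)$ of the optimal reward rate, and this constant is exact for every $\delta$. If each bandit's consumption varies by a factor of at most $\kappa$, it also earns at least $(1-\delta)/\kappa$ of that rate. In the limit $\delta\to0$, this second bound is sharp to first order at $\kappa=1$. Neither bound needs any assumption on the transition laws.

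For irreducible bandits with constant running consumption, we prove a guarantee of $1-\delta$ in the presence of switching penalties and passive rewards. When set-up costs and state-dependent consumption occur together, no positive guarantee exists.

*Key words:* asymptotic optimality; Gittins index; performance guarantee; resource allocation; switching penalties

## 1. Introduction.

Gittins [4] showed that a single server is best shared among discounted projects, or *bandits*, by always serving one of largest index. Whittle [17] extended the index to restless bandits and to several servers. Glazebrook and Minty [5] carried his approach over to a divisible resource. In their model, consumption depends on a bandit's state, and switching a bandit on or off costs both reward and resource. They proved that such bandits are indexable and proposed the *greedy index heuristic* GI, which activates bandits in index order until the resource runs out.

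Their optimality theorem [5, Theorem 5.3] says that the relative loss of GI vanishes if first the discount factor tends to one and then the system grows. It assumes finite irreducible bandits with uniformly bounded data, no passive rewards or consumption, no switching penalties, and consumption that does not depend on the state. It thus excludes the two features for which the index was designed.

To our knowledge, later work has not filled this gap. The parallel machine results of Glazebrook and Wilkinson [6] concern unit consumption. Index and priority policies are asymptotically optimal in wider models if a mean-field equation has a global attractor; see Weber and Weiss [15], Hodge and Glazebrook [9], and Verloop [13]. Zhang et al. [18] and Hong et al. [10] allow state-dependent consumption and obtain gaps of $O(N^{-1/2})$ and $O(N^{-1})$ per bandit in systems of $N$ bandits. They use different policies, built from linear programs, and need aperiodic unichain conditions among others. The constant-factor guarantees of Guha et al. [8] and Farias and Madan [3] also concern other policies, under constraints on the number of plays.

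We analyse GI itself, under the criterion of [5]. Section 2 describes the model. The main difficulty is that fluctuating consumption can force GI to interrupt a bandit whose index has risen. The prevailing charge argument of Weber [14] then no longer evaluates the policy. In §3 we develop a pricing inequality that permits interruptions.

Section 4 contains the main result. For finite-state bandits without switching penalties, passive rewards or passive consumption, GI earns at least the fraction
$$\max\Big\{\frac{1-\delta}{\kappa},\ \frac{1-\delta}{2-\delta}\Big\}$$
of the optimal reward rate. The case $\kappa=1$, $\delta\to0$ contains [5, Theorem 5.3]. Section 5 treats switching penalties and passive rewards for irreducible bandits with constant running consumption. Section 6 shows in what sense the bounds are sharp.

## 2. The greedy index heuristic for two classes of multiarmed bandits.

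We use the finite-state version of the model of [5]. There are $N$ bandits, and decisions are taken at epochs $t=0,1,\dots$.

(i) Bandit $n$ has a finite state space $\Omega_n$. Under the active action $a$ in state $x$, it earns $r_n^a(x)$, consumes $c_n^a(x)$, and moves according to a Markov law $P_n$, independently of the other bandits. Under the passive action $b$, it earns $r_n^b(x)$, consumes $c_n^b(x)$, and stays at $x$.

(ii) Switching the bandit on in state $x$ costs $S^a_{nr}(x)$ and consumes a further $S^a_{nc}(x)$. The corresponding penalties for switching it off are $S^b_{nr}(x)$ and $S^b_{nc}(x)$. Its *extended state*, $(a,x)$ or $(b,x)$, records the previous action.

(iii) All these functions are nonnegative. As in [5, (4) and Condition 1], we require
$$c_n^a\ge c_n^b+S^b_{nc}\tag{1}$$
and $c_n^a+\beta P_ne_n>e_n$, where $e_n=S^b_{nc}+c_n^b/(1-\beta)$ and $\beta\in(0,1)$ is the discount factor.

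(iv) Total consumption at each epoch must not exceed $C$. Making every bandit passive is always admissible. We write $R^u(\mathbf x,\beta)$ for the expected discounted net reward of policy $u$ from system state $\mathbf x$, and $R^{\rm opt}(\mathbf x,\beta)$ for its maximum.

We study two classes of problems. Both contain those of [5, Theorem 5.3].

**Class V (variable consumption).** All switching penalties, passive rewards and passive consumptions vanish. We write $r_n=r_n^a\ge0$ and $c_n=c_n^a>0$. The laws $P_n$ are arbitrary. The *spread* of the problem is
$$\kappa=\max_n\max_{x,y\in\Omega_n}c_n(x)/c_n(y).$$

**Class S (switching penalties).** Each $P_n$ is irreducible, and $c_n^a$ and $c_n^b$ do not depend on the state. Both rewards and all four switching penalties may depend on the state, subject to (iii) and (iv).

In either class put
$$C_0=C-\sum_nc_n^b,\qquad \bar c=\max_{n,x}\{c_n^a(x)+S^a_{nc}(x)-c_n^b\}.$$
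We assume throughout that $\bar c<C_0$, and call $\delta=\bar c/C_0$ the *granularity*. In class V it equals $\max_{n,x}c_n(x)/C$.

For $\lambda\ge0$, consider bandit $n$ alone, with no constraint but with a charge of $\lambda$ per unit consumed. Call this the *$\lambda$-problem*, and let $V_n(\cdot,\lambda)$ be its discounted value function. We use the following result.

**Theorem 2.1 (Indexability; [5, Theorem 3.1 and its proof]).** *Each bandit has a nonnegative index $\nu_n$ on its extended states, with $\nu_n(b,x)\le\nu_n(a,x)$. In the $\lambda$-problem, the passive action is optimal wherever $\nu_n\le\lambda$. The active action is optimal wherever $\nu_n\ge\lambda$ and $\nu_n>0$.*

In class V the previous action is irrelevant, and the index is [5, (43)]
$$\nu_n(x)=\max_{\tau\ge1}\frac{\mathbf E_x\sum_{s<\tau}\beta^sr_n(Y_s)}{\mathbf E_x\sum_{s<\tau}\beta^sc_n(Y_s)}.\tag{2}$$
Here $Y$ is a chain with law $P_n$, and $\tau$ ranges over the entry times $\inf\{s\ge1:Y_s\in\Theta\}$, $\Theta\subseteq\Omega_n$. Entry times solve every $\lambda$-problem, so allowing all stopping times $\tau\ge1$ does not change (2).

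The heuristic GI starts from the all-passive action and activates bandits in decreasing order of index. Ties are broken by a fixed numbering of the states. It halts at the first bandit that has index zero or does not fit. Let $\lambda_t$ be the index of that bandit at epoch $t$, with $\lambda_t=0$ if there is none. Two properties follow.

(G1) Active bandits have a positive index that is at least $\lambda_t$. Passive bandits have index at most $\lambda_t$.

(G2) If $\lambda_t>0$, total consumption at epoch $t$ exceeds $C-\bar c$.

The indices, and hence GI, depend on $\beta$. We compare
$$g^{GI}(\mathbf x)=\liminf_{\beta\to1}(1-\beta)R^{GI}(\mathbf x,\beta)\quad\text{with}\quad g^{\rm opt}(\mathbf x)=\lim_{\beta\to1}(1-\beta)R^{\rm opt}(\mathbf x,\beta).$$
The second limit exists and is the expected long-run average reward of some stationary policy [12, Chapters 8 and 10]. When it is positive, $g^{GI}/g^{\rm opt}=\liminf_{\beta\to1}R^{GI}/R^{\rm opt}$, which is the criterion of [5, Theorem 5.3].

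A *closed class* will always mean a closed communicating class. Under a stationary policy the system is a finite Markov chain. We write $g(\mathcal K)$ for its long-run average reward on a closed class $\mathcal K$.

**Lemma 2.1.** *For each $\mathbf x$ there are a stationary policy $u$ and a sequence $\beta_k\to1$ such that GI equals $u$ at every $\beta_k$, and $g^{GI}(\mathbf x)=\mathbf E\,g(\mathcal K)$. Here $\mathcal K$ is the random closed class that the system enters from $\mathbf x$ under $u$.*

*Proof.* Take a sequence that attains the lower limit. There are finitely many deterministic stationary policies, so GI is a fixed policy $u$ along a subsequence. Finally, $(1-\beta)R^u(\mathbf x,\beta)\to\mathbf E\,g(\mathcal K)$. □

## 3. Affordable prices for a single bandit.

In this section we fix $\beta$ and one bandit of class V, and we drop the subscript $n$. It is convenient to work with the reciprocal index $v(x)=1/\nu(x)\in(0,\infty]$. For $z>0$ define
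$$\tau(z)=\inf\{s\ge1:v(Y_s)\ge z\},\qquad A(x,z)=\mathbf E_x\sum_{s<\tau(z)}\beta^sr(Y_s).$$
Then $0\le A\le r_{\max}/(1-\beta)$, where $r_{\max}=\max_xr(x)$. Conditioning on the first step gives
$$A(x,z)=r(x)+\beta\sum_yP(x,y)\,I\{v(y)<z\}\,A(y,z).\tag{3}$$

The next identity is the familiar integration over a retirement parameter (Whittle [16]; compare Bank and El Karoui [2]), with the roles of reward and consumption exchanged.

**Lemma 3.1.** *If $v(x)<\infty$, then $\int_0^{v(x)}A(x,z)\,dz=c(x)$.*

*Proof.* For $z\ge0$ let
$$f(z)=\max_{\tau\ge1}\mathbf E_x\sum_{s<\tau}\beta^s\{z\,r(Y_s)-c(Y_s)\},$$
the maximum being over entry times. This is a maximum of finitely many affine functions of $z$. By Theorem 2.1 with $\lambda=1/z$, it is attained at $\tau(z)$ for each $z>0$. Hence $f'(z)=A(x,z)$ except at finitely many points. Also $f(0)=-c(x)$, and $f(v(x))=0$ by (2). □

Now let the bandit be operated within the system by any policy. At each epoch $t$ at which it is active, we choose a *price* $\pi_t\ge0$ per unit consumed. The price may depend on the history $\mathcal F_t$ of the whole system, up to and including the action at $t$. At passive epochs $\pi_t=0$.

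Prices are recorded in a *ledger* $\ell_t:(0,\infty)\to[0,\infty)$, with $\ell_0=0$. A passive epoch leaves the ledger unchanged. An activation in state $X(t)=x$ overwrites an initial segment:
$$\ell_{t+1}(z)=\begin{cases}\pi_t,&z<v(x),\\ \ell_t(z),&z\ge v(x).\end{cases}\tag{4}$$

**Definition 3.1.** The prices are *affordable* if $\int_0^\infty\ell_t(z)\,dz\le1$ almost surely for every $t$.

**Proposition 3.1 (Rewards Cover Affordable Prices).** *For any policy, any affordable prices and any $T$,*
$$\mathbf E\sum_{t<T}\pi_t\,c(X(t))\le\mathbf E\sum_{t<T}r(X(t))\,I\{\text{active at }t\}+\frac{r_{\max}}{1-\beta}.$$

*Proof.* Put
$$\Phi_t=\int_0^\infty I\{v(X(t))<z\}\,\ell_t(z)\,A(X(t),z)\,dz.$$
Then $\Phi_0=0$ and $0\le\Phi_t\le r_{\max}/(1-\beta)$. At a passive epoch $\Phi_{t+1}=\Phi_t$.

Suppose that the bandit is active at $t$ in state $x$. By (4) and Lemma 3.1,
$$\int_0^\infty\ell_{t+1}(z)A(x,z)\,dz=\pi_tc(x)+\Phi_t.$$
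This also holds when $v(x)=\infty$, because affordability then forces $\pi_t=0$ and both sides vanish. Since $\ell_{t+1}$ is $\mathcal F_t$-measurable, (3) shows that the same integral equals
$$r(x)\int_0^\infty\ell_{t+1}(z)\,dz+\beta\,\mathbf E[\Phi_{t+1}\mid\mathcal F_t].$$
Therefore $\pi_tc(x)\le r(x)+\mathbf E[\Phi_{t+1}\mid\mathcal F_t]-\Phi_t$. Take expectations and sum over $t<T$. □

**Remark.** Fix $\mu>0$. Charge $\mu$ for activations at index at least $\mu$, and nothing otherwise. The ledger is then at most $\mu$ and vanishes beyond $1/\mu$, so these prices are affordable. This case of Proposition 3.1 is a form of the maximal ergodic inequality. The general case allows a bandit that was charged little while its index rose to be charged more later.

## 4. On the performance of the heuristic when consumption depends on the state.

We return to a system of $N$ bandits of class V, and write $p_n=\max_xc_n(x)$. We first bound the reward of GI on one closed class.

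**Proposition 4.1 (Reward on a Closed Class).** *Fix $\beta$ and a closed class $\mathcal K$ of the system under GI. Let $\mu_n$ be the least index of bandit $n$ over the states in $\mathcal K$. Let $b_n$ be the long-run fraction of epochs at which it is passive there. Then:*

*(a) $(C-\bar c)\,\mu_nb_n\le g(\mathcal K)$ for every $n$;*

*(b) $\sum_nh_n\mu_n\le\kappa\,g(\mathcal K)$ whenever $0\le h_n\le p_n$ and $\sum_nh_n\le C-\bar c$.*

*Proof.* Start the system in $\mathcal K$. Sum Proposition 3.1 over the bandits, divide by $T$, and let $T\to\infty$. This shows that, under affordable prices, the long-run expected total payment per epoch is at most $g(\mathcal K)$.

(a) We may assume $\mu_n>0$. Apply the prices of the preceding remark to every bandit, with $\mu=\mu_n$. Whenever $n$ is passive, (G1) gives $\lambda_t\ge\mu_n$. All active bandits are then charged, and by (G2) the total payment exceeds $\mu_n(C-\bar c)$.

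(b) Put $U=\sum_nh_n\mu_n$. We shall construct affordable prices such that
$$\sum_np_n\pi_n=U\quad\text{at every epoch}.\tag{5}$$
As $c_n\ge p_n/\kappa$, the total payment is then at least $U/\kappa$ at every epoch, which proves (b).

We suppress $t$. Let $v_n$ be the current reciprocal index of bandit $n$, and let $z_n=1/\mu_n\in(0,\infty]$, so that $v_n\le z_n$ always. For $z>0$ define
$$Q(z)=\sum_{n:\,z_n>z}h_n\mu_n,\qquad \xi_n(z)=\frac1z\Big(1-\int_z^\infty\ell_n(y)\,dy\Big).$$
We maintain two conditions at the start of every epoch.

(I1) Each ledger $\ell_n$ vanishes on $[z_n,\infty)$, and $0\le\ell_n(z)\le\xi_n(z)$ for all $z>0$.

(I2) $\sum_{n:\,v_n\le z}p_n\ell_n(z)\le Q(z)$ for all $z>0$.

Both hold for the initial ledgers. Condition (I1) gives $\xi_n\ge0$, and hence affordability. Each ledger is a step function, so $\xi_n$ is continuous and $z\xi_n'(z)=\ell_n(z)-\xi_n(z)\le0$ away from the jumps. Thus $\xi_n$ is nonincreasing. If $\mu_n>0$, then $\xi_n(z_n)=\mu_n$. In all cases, therefore,
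$$\xi_n(v_n)\ge\mu_n\quad\text{whenever }v_n<\infty.\tag{6}$$

Suppose that (I1) and (I2) hold at the current epoch. Let $\mathcal A$ be the active set, and write $\lambda=\lambda_t$. By (G1), $v_n<\infty$ for $n\in\mathcal A$.

*Step 1: the active bandits can pay enough.* We claim that
$$\sum_{n\in\mathcal A}p_n\xi_n(v_n)\ge U.\tag{7}$$
Every bandit with $\mu_n>\lambda$ is active. If $\lambda=0$, the claim therefore follows from (6).

If $\lambda>0$, then $v_n\le1/\lambda$ for each $n\in\mathcal A$, and
$$\xi_n(v_n)\ge\lambda+(\mu_n-\lambda)^+-\lambda\int_{1/\lambda}^\infty\ell_n(y)\,dy.$$
When $\mu_n>\lambda$ this follows from (6). Otherwise it says that $\xi_n(v_n)\ge\xi_n(1/\lambda)$.

Multiply by $p_n$ and sum over $\mathcal A$. By (G2), $\sum_{\mathcal A}p_n>C-\bar c\ge\sum_nh_n$. By (I2), $\sum_{\mathcal A}p_n\ell_n(y)\le Q(y)$ for all $y\ge1/\lambda$. Moreover,
$$\lambda\int_{1/\lambda}^\infty Q(y)\,dy=\sum_{n:\,0<\mu_n<\lambda}h_n(\lambda-\mu_n)\le\sum_nh_n(\lambda-\mu_n)^+.$$
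The left side of (7) is thus at least
$$\sum_nh_n\{\lambda+(\mu_n-\lambda)^+-(\lambda-\mu_n)^+\}=U.$$

*Step 2: the choice of prices.* Go through $\mathcal A$ in nondecreasing order of $v_n$. Give each bandit its full price $\pi_n=\xi_n(v_n)$ until the sum of the $p_n\pi_n$ reaches $U$, reducing the last price if necessary. Give the remaining bandits price zero. By (7), this achieves (5).

*Step 3: (I1) is preserved.* Only the ledgers of active bandits change. For such a bandit, $\ell_n(z)$ and $\xi_n(z)$ are unchanged for $z\ge v_n$, and in particular for $z\ge z_n$. For $z<v_n$, the new ledger value is $\pi_n$. Since $\pi_n\le\xi_n(v_n)$, the new value of $\xi_n(z)$ is
$$z^{-1}\{v_n\xi_n(v_n)-\pi_n(v_n-z)\}\ge\pi_n.$$

*Step 4: (I2) is preserved.* Fix $z>0$. A bandit with $v_n\le z$ keeps its ledger value at $z$. An active bandit with $v_n>z$ acquires the value $\pi_n$. A passive bandit with $v_n>z$ does not move, so it does not enter the sum in (I2). Whatever transitions occur, that sum at the next epoch is therefore at most $L+D$, where
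$$L=\sum_{n:\,v_n\le z}p_n\ell_n(z),\qquad D=\sum_{n\in\mathcal A:\,v_n>z}p_n\pi_n.$$
If $D=0$, the current (I2) suffices.

If $D>0$, some active bandit with $v_n>z$ has a positive price. Every bandit with $v_n\le z$ has a strictly higher index than that one. It is therefore active and was given its full price. By (5),
$$L+D=U-\sum_{n:\,v_n\le z}p_n\{\xi_n(v_n)-\ell_n(z)\}.$$
Each term of this sum is nonnegative, because $\xi_n(v_n)\ge\xi_n(z)\ge\ell_n(z)$. Every $n$ with $z_n\le z$ occurs in the sum and has $\ell_n(z)=0$. By (6), its term is at least $h_n\mu_n$. Hence
$$L+D\le U-\sum_{n:\,z_n\le z}h_n\mu_n=Q(z).$$
This completes the induction. □

We can now prove the main result.

**Theorem 4.1 (Guarantee for State-Dependent Consumption).** *For every problem of class V with spread $\kappa$ and granularity $\delta<1$, and every initial state $\mathbf x$,*
$$g^{GI}(\mathbf x)\ \ge\ \max\Big\{\frac{1-\delta}{\kappa},\ \frac{1-\delta}{2-\delta}\Big\}\;g^{\rm opt}(\mathbf x).$$

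*Proof.* Realize the bandits by independent chains $Y_n(0),Y_n(1),\dots$, where $Y_n(s)$ is the state of bandit $n$ after $s$ activations. Each $Y_n$ is absorbed in a random closed class $K_n$ of $P_n$. Let $\bar r_n$ and $w_n$ be the stationary means of $r_n$ and $c_n$ on $K_n$. Put $\theta_n=\bar r_n/w_n$ and
$$\Lambda=\max\Big\{\sum_ny_n\bar r_n:\ y\in[0,1]^N,\ \sum_ny_nw_n\le C\Big\}.\tag{8}$$
These random variables do not depend on the policy.

Under a stationary policy, the long-run fraction $y_n$ of epochs at which $n$ is active exists almost surely. By the ergodic theorem for $Y_n$, the average reward is $\sum_ny_n\bar r_n$, and the average consumption is $\sum_ny_nw_n\le C$. Consequently
$$g^{\rm opt}(\mathbf x)\le\mathbf E\Lambda.\tag{9}$$

Take $u$, $\beta_k$ and $\mathcal K$ from Lemma 2.1. By the same reasoning, almost surely
$$g(\mathcal K)=\sum_n(1-b_n)\bar r_n.\tag{10}$$

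Next, consider a fixed closed class $K$ of $P_n$ that is accessible from a state $x$. Choose $m\ge1$ such that the chain started at $x$ lies in $K$ at time $m$ with positive probability. In (2), use the stopping time that is infinite on this event and equal to $m$ otherwise. As $\beta\to1$, the resulting quotient tends to the ratio of mean reward to mean consumption on $K$. So $\liminf_{\beta\to1}\nu_n(x)$ is at least that ratio.

Almost surely the system visits every state of $\mathcal K$. Hence $K_n$ is accessible from every state that bandit $n$ occupies in $\mathcal K$. It follows that the numbers $\mu_n$ of Proposition 4.1, computed at $\beta_k$, satisfy $\liminf_k\mu_n\ge\theta_n$. Neither $b_n$ nor $g(\mathcal K)$ depends on $k$. Both parts of that proposition therefore hold with $\theta_n$ in place of $\mu_n$.

Let $y$ attain (8). Part (b), with $h_n=(1-\delta)y_nw_n$, gives
$$(1-\delta)\Lambda\le\kappa\,g(\mathcal K).$$
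Part (a) and (10) give
$$\Lambda=\sum_ny_n(1-b_n)\bar r_n+\sum_ny_nw_n\theta_nb_n\le g(\mathcal K)+\frac{C}{C-\bar c}\,g(\mathcal K)=\frac{2-\delta}{1-\delta}\,g(\mathcal K).$$
Take expectations, and apply (9) and Lemma 2.1. □

**Corollary 4.1 (Asymptotic Optimality).** *Consider a sequence of class V problems and initial states with $g^{\rm opt}>0$, along which $\delta\to0$ and $\kappa\to1$. Then $\liminf_{\beta\to1}R^{GI}/R^{\rm opt}$ tends to one along the sequence.*

**Remark.** The hypotheses of [5, Theorem 5.3] give $\kappa=1$, $\delta\to0$ and $g^{\rm opt}>0$. Irreducibility, a common resource quantum and uniform bounds on the rewards are not needed here. The last display of the proof rests on the dichotomy in Graham's analysis of list scheduling [7]: either a given job is running or the resource is busy.

Theorem 4.1 also holds if GI continues past a bandit that does not fit and activates later ones of positive index that do. In the proof of Proposition 4.1, let $\mathcal A$ consist of the bandits activated before the first failure, and give all others price zero.

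## 5. On the performance of the heuristic under switching penalties.

In class S a bandit's index depends on the previous action, as in Asawa and Teneketzis [1]. Constant running consumption makes the threshold $\lambda_t$ monotone, and this permits a direct comparison with the Lagrangian bound.

**Lemma 5.1.** *In class S, for every $\beta$, we have $\lambda_{t+1}\le\lambda_t$ under GI.*

*Proof.* A bandit that is passive at $t$ has index at most $\lambda_t$ at that epoch. This remains true at $t+1$, because $\nu_n(b,x)\le\nu_n(a,x)$. So every bandit whose index at $t+1$ exceeds $\lambda_t$ was active at $t$.

Consider any action at $t+1$ that activates only bandits that were active at $t$. By (1), each previously active bandit consumes at most $c_n^a$, whether or not it is switched off. Every other bandit consumes $c_n^b$. The total is at most the consumption at $t$, so the action is admissible. Hence GI cannot halt at $t+1$ at a bandit of index greater than $\lambda_t$. □

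**Theorem 5.1 (Guarantee Under Switching Penalties).** *For every problem of class S with granularity $\delta<1$, and every initial state $\mathbf x$,*
$$g^{GI}(\mathbf x)\ge(1-\delta)\,g^{\rm opt}(\mathbf x).$$
*In particular, GI is asymptotically optimal along any sequence of class S problems with $g^{\rm opt}>0$ and $\delta\to0$.*

*Proof.* The constants $B_1,B_2,\dots$ below depend on the problem, but not on $\beta$ or $\lambda$. Put
$$W_n(\cdot,\lambda)=V_n(\cdot,\lambda)+\lambda c_n^b/(1-\beta).$$
We first show that, for all extended states $i,j$ of bandit $n$,
$$W_n(i,\lambda)\ge-B_1(1+\lambda),\qquad |W_n(i,\lambda)-W_n(j,\lambda)|\le B_1(1+\lambda).\tag{11}$$
The first bound follows by staying passive forever.

For the second, one-step net returns in the $\lambda$-problem are at most $B_2(1+\lambda)$ in modulus, so $|V_n|\le B_2(1+\lambda)/(1-\beta)$. From $i$, activate the bandit until the first time $\tau\ge1$ at which it is in $(a,y)$, and then act optimally. Since $1-\beta^\tau\le(1-\beta)\tau$,
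$$V_n(i,\lambda)\ge V_n((a,y),\lambda)-2B_2(1+\lambda)\mathbf E\tau.$$
Irreducibility makes $\mathbf E\tau$ finite. The values at $(a,y)$ and $(b,y)$ differ by at most $B_3(1+\lambda)$, because only the penalties at the first epoch differ. This proves (11).

Take $u$ and $\beta_k$ from Lemma 2.1, any closed class $\mathcal K$ of $u$, and a state $\mathbf y\in\mathcal K$. Let $\beta=\beta_k$. The threshold $\lambda_t$ is a function of the system state. By Lemma 5.1, it has a constant value $\lambda=\lambda(\beta_k)$ on $\mathcal K$.

By (G1) and Theorem 2.1, every action that GI applies to a bandit in $\mathcal K$ is optimal for that bandit's $\lambda$-problem. The discounted reward from $\mathbf y$, less $\lambda$ times the discounted consumption, is therefore $\sum_nV_n(\mathbf y_n,\lambda)$. With (G2), this gives
$$R^{u}(\mathbf y,\beta)\ge\sum_nW_n(\mathbf y_n,\lambda)+\frac{(1-\delta)\lambda C_0}{1-\beta}.\tag{12}$$
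Every admissible policy consumes at most $C$ per epoch, so
$$R^{\rm opt}(\mathbf x,\beta)\le\sum_nW_n(\mathbf x_n,\lambda)+\frac{\lambda C_0}{1-\beta}.\tag{13}$$
Combining (11)–(13),
$$R^u(\mathbf y,\beta)\ge(1-\delta)R^{\rm opt}(\mathbf x,\beta)-B_4(1+\lambda).\tag{14}$$

The quantity $(1-\beta)R^u(\mathbf y,\beta)$ is bounded. Hence (12) and the first bound in (11) show that $\lambda(\beta_k)$ stays bounded as $k\to\infty$. Multiplying (14) by $1-\beta_k$ and passing to the limit gives $g(\mathcal K)\ge(1-\delta)g^{\rm opt}(\mathbf x)$. Lemma 2.1 completes the proof. □

## 6. Sharpness of the guarantees.

Consider the infimum of $g^{GI}/g^{\rm opt}$ over class V problems of spread at most $\kappa$ and granularity at most $\delta$, and over initial states with $g^{\rm opt}>0$. Let $\rho(\kappa)$ be its limit as $\delta\to0$. By Theorem 4.1, $\rho(\kappa)\ge\max\{1/\kappa,1/2\}$.

Our examples use bandits that move deterministically round a cycle and pay only in its last state. By (2), as $\beta\to1$, the index of a state tends to the payment divided by the consumption needed to complete the current cycle. The loss arises because GI keeps such bandits in step. Lu and Kumar [11] found a related effect of priorities in queueing networks.

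**Theorem 6.1 (Sharpness).**

*(a) For every $\delta\in(0,1)$, the infimum of $g^{GI}/g^{\rm opt}$ over class V problems of granularity $\delta$, and initial states with $g^{\rm opt}>0$, is exactly $(1-\delta)/(2-\delta)$.*

*(b) For every $\kappa>1$ we have $\rho(\kappa)<1$. As $\varepsilon\to0$, $\rho(1+\varepsilon)=1-\varepsilon+O(\varepsilon^{3/2})$.*

*(c) For every integer $q\ge2$, $\ \frac12\le\rho(q^2)\le\frac12+\frac1{2q}$.*

*Proof.* All the lower bounds come from Theorem 4.1.

(a) Let $C=1$. Choose positive integers $m$ and $J$, with $\gamma=1/(m+1)\le\min\{\delta/2,1-\delta\}$. Put $N=mJ$ and choose an integer $H\ge N$. The cycle of bandit $n$ consists, in order, of:

- an *entry gate*, which consumes $\delta$;
- $L_n$ *light* states, each consuming $\eta$;
- a *middle gate*, which consumes $\delta$;
- $H$ *heavy* states, each consuming $\gamma$, of which the last pays $r_n$.

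The lengths $L_n\le(J+2)H$ are fixed below. Choose $r_1>\dots>r_N$ sufficiently close to one, and then $\eta\le\gamma/N$ sufficiently small. For all such lengths and all $\beta$ near one, the indices are then ordered as follows. Heavy states outrank all other states. Entry gates rank below all other states. Gates of the same kind are ranked by $n$.

Start every bandit at its middle gate, and for the moment treat the light stretches as endless. The bandits in heavy states never need more than $1-\delta+\gamma$ in total, so they are always active. Indeed, their total need $h$ can rise only when $j\ge1$ middle gates are passed. In that case $h+j\delta\le1$, and so $h+j\gamma\le1-\delta+\gamma$.

Let $t_0$ be the epoch at which the last middle gate is passed, and $t_n$ the epoch at which bandit $n$ passes its entry gate. The ranking gives $t_n\ge t_0$. After $t_0$, all heavy and light bandits are active, because $1-\delta+\gamma+N\eta\le1$. After $t_0+H$ no heavy bandit remains. At least one waiting entry gate is then passed per epoch, because $\delta+N\eta\le1$. Hence $t_0\le t_n\le t_0+2H$.

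All the heavy states are completed before $t^*=\max_{1\le n\le N}t_n$, so
$$t^*\ge\frac{NH\gamma}{1-\delta+\gamma}.$$
Now set $L_n=JH+t^*-t_n$, which is at most $(J+2)H$. This does not alter the evolution up to $t^*$, and all bandits return to their middle gates at epoch $t^*+JH+1$. Thus GI is periodic. It collects each $r_n$ once in a period of length at least
$$JH\Big(1+\frac{m\gamma}{1-\delta+\gamma}\Big).$$

For comparison, divide the bandits into $J$ groups of $m$, and repeat a frame of $J+3$ slots of $H$ epochs each. Group $j$ runs its heavy states in slot $j$. It runs its light states during the next $J+2$ slots, counted cyclically, and then waits. Its gates are passed one at a time, in extra epochs inserted before and after slot $j$, with all other bandits passive.

Consumption within a slot is at most $m\gamma+N\eta\le1$. Each $r_n$ is collected once every $(J+3)H+2N\le(J+5)H$ epochs. Therefore
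$$\frac{g^{GI}}{g^{\rm opt}}\le\frac{J+5}{J}\Big(1+\frac{m\gamma}{1-\delta+\gamma}\Big)^{-1},$$
which tends to $(1-\delta)/(2-\delta)$ as $m,J\to\infty$.

(b) Let $\kappa=1+\varepsilon$ and $C=\kappa M$, and fix an integer $m\ge1$. Take $M$ cyclic bandits. Each has $m$ states that consume 1, followed by one state that consumes $\kappa$ and pays $\kappa$. Add $\lfloor\varepsilon M\rfloor$ single-state bandits that consume 1 and pay $\zeta$, where $\kappa/(\kappa+1)<\zeta<1$. These rank below the paying states of the cycles and above the other states.

Start all the cycles in their first state. GI activates every bandit for $m$ epochs. At the next epoch the cyclic bandits take the whole resource. Hence
$$g^{GI}=\frac{\kappa M+m\zeta\lfloor\varepsilon M\rfloor}{m+1}.$$
Alternatively, keep the single-state bandits active, and add a maximal admissible set of cyclic bandits at each epoch. The latter consume at least $M-\kappa$ per epoch, and in the long run they pay $\kappa/(\kappa+m)$ per unit consumed. Hence
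$$g^{\rm opt}\ge\zeta\lfloor\varepsilon M\rfloor+\frac{(M-\kappa)\kappa}{\kappa+m}.$$
The granularity is $1/M$. Letting $M\to\infty$ and $\zeta\to1$ gives
$$\rho(\kappa)\le\frac{\varepsilon+1/(m+1)}{\varepsilon+\kappa/(\kappa+m)}=1-\frac{\varepsilon m}{(m+1)(\kappa^2+\varepsilon m)}<1.$$
With $m=\lceil\varepsilon^{-1/2}\rceil$, this bound is $1-\varepsilon+O(\varepsilon^{3/2})$.

(c) Let $M$ be a multiple of $q+1$, and put $N=qM$ and $C=q^2M$. Each bandit has $q$ states that consume 1, followed by one that consumes $q^2$ and pays 1. Start them all in their first state.

GI activates every bandit for $q$ epochs. It then spends $q$ epochs serving the paying states, $M$ at a time, with no resource left over. The initial state then recurs, so $g^{GI}=N/(2q)$.

Another policy can first place $N/(q+1)$ bandits in each state. It can then keep all of them active forever, with total consumption $qN=C$. So $g^{\rm opt}\ge N/(q+1)$, and the ratio is at most $(q+1)/(2q)$. The granularity is $1/M$, which tends to zero as $M\to\infty$. □

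Theorems 4.1 and 5.1 have no common extension to the whole model of §2.

**Proposition 6.1 (Set-Up Costs with Variable Consumption).** *For every $\kappa>1$ and arbitrarily small granularity, there is a problem with irreducible bandits, spread $\kappa$ and set-up costs in which $g^{GI}(\mathbf x)<0<g^{\rm opt}(\mathbf x)$ for some $\mathbf x$.*

*Proof.* In the example for Theorem 6.1(b), take $M>\max\{1,1/\varepsilon\}$ and charge $\sigma$ for switching on a single-state bandit. Such a bandit has index $\zeta$ after an active epoch. For $\beta$ near one, it has index $\zeta-(1-\beta)\sigma$ after a passive epoch. The ranking, and hence GI, is therefore unchanged for $\beta$ near one. GI pays $\sigma\lfloor\varepsilon M\rfloor$ every $m+1$ epochs, so $g^{GI}<0$ for large $\sigma$. Keeping only the single-state bandits active earns at a positive rate. □

**Remark.** The zero rewards in the examples of Theorem 6.1 are inessential. Adding a small common multiple of consumption to every reward shifts all indices equally and leaves GI unchanged. Thus constant consumption cannot be weakened in [5, Theorem 5.3] to any fixed spread $\kappa>1$.

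The examples use periodic chains and particular initial states, both of which that theorem permits. We have not determined whether aperiodicity improves the constants, or the exact value of $\rho(\kappa)$ for $1<\kappa<\infty$.
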